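\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Recovery with Diffusion Priors for Every Restricted Isometry Constant:\\
Stochastic Analysis of the Implicit Prior Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models give access to a signal prior through its denoisers. For low-rank Gaussian mixture priors, Leong and Traonmilin proved that a deterministic form of the Kadkhodaie--Simoncelli algorithm recovers the signal from linear measurements when $\delta\beta<1$. Here $\delta$ is a restricted isometry constant, and $\beta\in[1,2]$ is a restricted Lipschitz constant of the projection onto the model set. We remove $\beta$ from this condition and determine the exact price of doing so. We show that a stochastic form of the algorithm, with amplified noise and restarts, converges globally for every $\delta<1$. This covers every measurement operator that is injective on the model set. The guarantee has no burn-in period and tolerates errors in the measurements and in the denoiser. For $K$ equally weighted components of fixed rank, each halving of the error takes
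\[
K^{\max\{2\delta^2-1,\,0\}}
\]
denoiser calls, up to logarithmic factors. We prove that this exponent is optimal, for every $\delta$, among all randomized adaptive algorithms that query a uniformly accurate denoiser. The upper bound extends to priors with polynomial volume growth, including priors on manifolds.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the recovery of a signal $\hat x\in\R^d$ from observations
\[
y=A\hat x+b,
\]
where $A\in\R^{m\times d}$ is known and $b$ is a measurement error, possibly zero. When $m<d$, the observations determine $\hat x$ only in combination with a prior. We assume that the prior is supported on a low-dimensional model set $\Sigma$ and that, as with a diffusion model, it is available only through its denoisers.

Kadkhodaie and Simoncelli \cite{KS} proposed to solve such problems by alternating partial denoising, a correction towards the data, and injection of noise. Leong and Traonmilin \cite{LT} analyzed the version without injected noise, by viewing the denoisers as approximate projections onto $\Sigma$. Their main result \cite[Theorem 2]{LT} concerns low-rank Gaussian mixture models (LR-GMMs), for which $\Sigma$ is a union of $K$ subspaces. It gives global convergence, with a rate valid after an unquantified burn-in period, provided that $\delta\beta<1$. In this condition $\delta$ is a restricted isometry constant on $\Sigma$, and $\beta$ is the least constant with $\|P^\perp_\Sigma(z)-x\|\le\beta\|z-x\|$ for all $z\in\R^d$ and $x\in\Sigma$, where $P_\Sigma^\perp$ is the metric projection. Since $\beta$ can be arbitrarily close to $2$, the condition amounts to $\delta\le1/2$ in the worst case.

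The signal is identifiable, however, as soon as $\delta<1$. It is therefore natural to ask whether a denoiser can find it throughout this range, and at what cost. We answer both questions. The main observation is that \emph{the right amount of injected noise turns the algorithm into a one-dimensional gambler's ruin problem}, whatever the geometry of $\Sigma$. The ruin probability is governed by the exponent
\[
\rho_\delta:=\max\{2\delta^2-1,\,0\}\in[0,1).
\]

\paragraph{Contributions.}
\begin{itemize}
\item For any prior with polynomial volume growth and any $\delta<1$, we bound the success probability of one stochastic run (Theorem~\ref{th:run}). Restarts then give global, linear and stable convergence, with a number of calls that does not depend on $d$ (Theorem~\ref{th:general}).
\item For LR-GMMs, this replaces the hypothesis $\delta\beta<1$ of \cite{LT} by $\delta<1$, which is necessary for the recovery of all of $\Sigma$. With equal weights and fixed rank, a halving of the error costs $K^{\rho_\delta}$ calls up to logarithmic factors (Theorem~\ref{th:gmm}). The cost is thus sublinear in $K$ for every fixed $\delta<1$.
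\item We prove a lower bound with the same exponent for all algorithms (Theorem~\ref{th:lower}). In particular, $\delta=1/\sqrt2$ is the exact threshold between polylogarithmic and polynomial cost in $K$. Below it, we show that the deterministic iteration already converges without burn-in (Proposition~\ref{prop:det}).
\end{itemize}

\section{Background and Related Work}\label{sec:background}

\paragraph{Projected gradient methods and projective priors.}
The condition $\delta\beta<1$ comes from the analysis of generalized projected gradient descent in \cite{TAG}. After \cite{LT}, Joundi, Traonmilin and Aujol \cite{JTA} obtained stability to noise, model error and inexact projections under the same condition, and \cite{TA} treated regularization by denoising under hypotheses of the same type. For exact projections, the condition $2\delta^2<1$ is classical. It appears in the analysis of alternating projections for sparse vectors \cite{HLN}, and it reflects the factor $2$ paid for nonconvexity in \cite{ORS}. Proposition~\ref{prop:det} adapts that argument to denoisers. These deterministic analyses need the error to contract, which our main results do not.

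\paragraph{Diffusion priors in inverse problems.}
Our iteration is a variant of \cite{KS} and of the null-space sampler of \cite{DDNM}. A slight amplification of the injected noise has been used as a sampling heuristic \cite{Karras}. Exact posterior sampling has near-optimal recovery guarantees for Gaussian measurements \cite{JKDP}, but it is intractable in general under cryptographic assumptions \cite{Gupta}. Efficient algorithms are known under log-concavity, global or local with a warm start \cite{XGP}. Lee, Xu and Chi \cite{LXC} proved polynomial-time recovery for the Bernoulli--Gaussian prior with random or incoherent matrices. Hurault \cite{Hurault} proved that annealed plug-and-play schemes are asymptotically stationary, which does not identify the limit with the signal. Our results concern an arbitrary union of subspaces and an arbitrary matrix, of which only the constant $\delta$ is used.

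\paragraph{Origins of the techniques.}
We describe the iterates through Gaussian tilts of the prior, as in Eldan's stochastic localization \cite{Eldan}; see \cite{Montanari} for its relation to diffusion models. Our change of measure is the exponential tilt of ruin theory \cite{AA}. Restarting a random walk that drifts the wrong way is the idea behind Sch\"oning's algorithm for satisfiability \cite{Schoning}. The lower bound follows the standard scheme in which an oracle answers as for a null distribution whenever its accuracy allows. Xun and Price \cite{XP} use this scheme for score queries in sampling. To our knowledge, the exponent $2\delta^2-1$ is new, both as an upper and as a lower bound.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,s)$ for a closed ball, and $P_S^\perp$ for the metric projection onto a set $S$. The pseudoinverse of $A$ is $A^+$. We set
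\[
Q:=I-A^+A,\qquad \bar b:=A^+b,\qquad \cA:=A^+y+\ker A=\hat x+\bar b+\ker A .
\]
Thus $Q$ is the orthogonal projector onto $\ker A$, the vector $\bar b$ is orthogonal to $\ker A$, and $\cA$ is the set of least-squares solutions. Logarithms are natural.

\section{Problem Setup}\label{sec:setup}

Let $\nu$ be a measure with support $\Sigma\ni\hat x$. We allow $\nu$ to have infinite mass, provided the mass of balls grows polynomially. Its denoiser at level $\sigma>0$ is
\[
D_\sigma(x):=\frac{\int u\,e^{-\|x-u\|^2/2\sigma^2}\,d\nu(u)}{\int e^{-\|x-u\|^2/2\sigma^2}\,d\nu(u)} .
\]
For a probability measure $p$, this is the posterior mean $x+\sigma^2\nabla\log p_\sigma(x)$, where $p_\sigma=p*\mathcal N(0,\sigma^2I)$. A measurable map $\tilde D$ is a \emph{$\tau$-accurate denoiser} if
\[
\|\tilde D_\sigma(x)-D_\sigma(x)\|\le\tau\sigma\qquad\text{for all }x\in\R^d,\ \sigma>0 .
\]
The cost of an algorithm is its number of calls to $\tilde D$.

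The iteration of \cite{LT} is $x_{n+1}=D_{\sigma_n}(x_n)-\mu A^T(AD_{\sigma_n}(x_n)-y)$. If the rows of $A$ are orthonormalized, as in \cite{KS}, and $\mu=1$, it reads
\begin{equation}\label{eq:det}
x_{n+1}=P^\perp_{\cA}\big(\tilde D_{\sigma_n}(x_n)\big)
\end{equation}
with $\tilde D=D$. We analyze a damped and noisy form of \eqref{eq:det}. Given a center $x_0\in\cA$ and a radius $R>0$, let $\cC:=\cA\cap B(x_0,R)$. With independent $g_n\sim\mathcal N(0,I)$, set
\begin{equation}\label{eq:iter}
a_n=P^\perp_{\cC}\big(\tilde D_{\sigma_n}(x_n)\big),\qquad
x_{n+1}=x_n+h_n(a_n-x_n)+\gamma\sqrt{h_n}\,\sigma_{n+1}Qg_n,\qquad 0\le n<N,
\end{equation}
where $h_n:=1-\sigma_{n+1}^2/\sigma_n^2$. We call this a \emph{run}. Its output is $\bar a:=\frac1N\sum_{n<N}a_n\in\cC$. With $\gamma=1$, and with $\cA$ in place of $\cC$, it is a reverse diffusion sampler restricted to $\cA$. We will take $\gamma$ close to $\min\{1/\delta,\sqrt2\}$.

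\section{Theoretical Framework}\label{sec:theory}

\subsection{Preliminaries}

We use the restricted isometry constant of \cite{LT,TAG}.

\begin{defn}
The restricted isometry constant $\delta_\Sigma(B)$ of a matrix $B\in\R^{d\times d}$ is the least $\delta$ such that $\|(I-B)(u-u')\|\le\delta\|u-u'\|$ for all $u,u'\in\Sigma$.
\end{defn}

Since $Q(I-\mu A^TA)=Q$, we have $\delta_\Sigma(A^+A)\le\delta_\Sigma(\mu A^TA)$ for every $\mu$. If $\Sigma$ is a finite union of subspaces, so is $\Sigma-\Sigma$. By compactness, $\delta_\Sigma(A^+A)<1$ then holds if and only if $A$ is injective on $\Sigma$. Our upper bounds use only the secants through the signal:
\begin{equation}\label{eq:H}
\|Q(u-\hat x)\|\le\delta\|u-\hat x\|\qquad\text{for all }u\in\Sigma .
\end{equation}
This holds whenever $\delta_\Sigma(A^+A)\le\delta$, and hence whenever $\delta_\Sigma(\mu A^TA)\le\delta$ for some $\mu$.

In place of a Lipschitz condition on a projection, we use a growth condition on the prior.

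\begin{defn}
Let $M\ge1$ and let $r\ge1$ be an integer. The measure $\nu$ is $(M,r)$-regular at $\hat x$ if, for all $s>0$ and $t\ge1$,
\[
0<\nu(B(\hat x,ts))\le Mt^r\,\nu(B(\hat x,s))<\infty .
\]
\end{defn}

Given $\delta<1$, $M$ and $r$, the parameters of a run are determined by one integer
\begin{equation}\label{eq:L}
L\ge\max\Big\{1000,\ \frac2{1-\delta^2},\ \frac{\log M}r\Big\}
\end{equation}
through
\begin{equation}\label{eq:param}
\rho=\rho_\delta+\frac2L,\quad \gamma^2=\frac2{1+\rho},\quad \Delta=L^{-7},\quad N=rL^{11},\quad \lambda_n=r+n\Delta,\quad \sigma_n=\frac R{\sqrt{\lambda_n}} .
\end{equation}
The numerical constants and the powers of $L$ are chosen to keep the proofs short.

\subsection{General results}\label{sec:general}

Our first result bounds the probability that one run comes very close to the signal.

\begin{thm}[Success probability of a run]\label{th:run}
Let $\nu$ be $(M,r)$-regular at $\hat x$, and assume \eqref{eq:H} with $\delta<1$. Choose the parameters by \eqref{eq:L} and \eqref{eq:param}, and let $\tilde D$ be $L^{-2}$-accurate. If $x_0\in\cA$, $\|x_0-\hat x\|\le R$ and $\|\bar b\|\le RL^{-3}$, then the output of \eqref{eq:iter} satisfies
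\[
\PP\Big(\|\bar a-\hat x\|\le\frac{4R}L\Big)\ \ge\ \frac12\,(ML^{8r})^{-\rho}.
\]
\end{thm}

To use this bound we must recognize a good run. All outputs lie in $\cA$, so the data fit cannot distinguish them. We instead compare their likelihoods under the smoothed prior, by integrating the score. Put $\sigma_*:=R/(\sqrt r\,L^2)$ and, for $z\in\cC$,
\begin{equation}\label{eq:Phi}
\Phi(z):=\|z-x_0\|^2-\frac2N\sum_{i=0}^{N-1}\Big\langle\tilde D_{\sigma_*}\big(x_0+\tfrac iN(z-x_0)\big)-x_0,\ z-x_0\Big\rangle .
\end{equation}

\begin{lem}[Selection]\label{lem:select}
Under the hypotheses of Theorem~\ref{th:run}, let $z,z'\in\cC$ satisfy $\|z'-\hat x\|\le4R/L$ and $\Phi(z)\le\Phi(z')$. Then $\|z-\hat x\|\le R/2$.
\end{lem}

The \emph{restarted algorithm} takes any $z_0\in\cA$, any positive $R_0\ge\|z_0-\hat x\|$, and a failure probability $\eta\in(0,1/2]$. At stage $j=0,1,\dots$, it performs
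\[
T_j:=\Big\lceil2(ML^{8r})^\rho\log\frac{(j+1)(j+2)}\eta\Big\rceil
\]
independent runs with center $z_j$ and radius $R_j:=2^{-j}R_0$. It lets $z_{j+1}$ be an output with the smallest value of $\Phi$.

\begin{thm}[Linear convergence with restarts]\label{th:general}
Let $\nu$ be $(M,r)$-regular at $\hat x$, and assume \eqref{eq:H} with $\delta<1$. Let $L$ satisfy \eqref{eq:L} and let $\tilde D$ be $L^{-2}$-accurate. With probability at least $1-\eta$,
\begin{equation}\label{eq:conv}
\|z_J-\hat x\|\le2^{-J}R_0+3L^3\|A^+b\|\qquad\text{for all }J\ge1 .
\end{equation}
Computing $z_J$ takes at most $12\,rL^{11}(ML^{8r})^{\rho}\,J\log(2J/\eta)$ denoiser calls.
\end{thm}

The algorithm uses upper bounds on $\delta$, $M$ and $r$. It does not need to know the size of $b$.

\subsection{Application to measures on manifolds}

Suppose that a prior $p$ satisfies
\begin{equation}\label{eq:ahlfors}
c_1\min\{s,1\}^r\le p(B(x,s))\le c_2\min\{s,1\}^r\qquad\text{for all }x\in\Sigma,\ s>0,
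\end{equation}
with $c_1,c_2>0$. Examples are the uniform measure on a compact convex set of dimension $r$, and any density bounded above and below on a compact $r$-dimensional $C^1$ submanifold. Since $\min\{ts,1\}\le t\min\{s,1\}$ for $t\ge1$, such a prior is $(c_2/c_1,r)$-regular at every point of $\Sigma$. Theorem~\ref{th:general} therefore gives the following extension, suggested in the discussion of \cite{LT}.

\begin{cor}
Suppose that $p$ satisfies \eqref{eq:ahlfors} and that $\delta_\Sigma(A^+A)\le\delta<1$. For every $\hat x\in\Sigma$, the restarted algorithm with $M=c_2/c_1$ and an $L^{-2}$-accurate denoiser satisfies \eqref{eq:conv} with probability at least $1-\eta$.
\end{cor}

\subsection{Application to Low-Rank Gaussian Mixture Models (LR-GMMs)}\label{sec:gmm}

Let $p=\sum_{k=1}^K\pi_k\,\mathcal N(0,U_kU_k^T)$, where $\pi_k>0$ and each $U_k\in\R^{d\times r}$ has orthonormal columns. Put $E_k:=\mathrm{Im}(U_k)$, so that $\Sigma=\bigcup_kE_k$. As in \cite[Theorem 2]{LT}, all components have the same rank. A Gaussian computation (see \cite{Wang,LT}) gives
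\begin{equation}\label{eq:gmm}
D_\sigma(x)=\frac1{1+\sigma^2}\sum_{k=1}^K\omega_kP^\perp_{E_k}(x),\qquad
\omega_k\propto\pi_k\exp\Big(-\frac{\dist(x,E_k)^2}{2\sigma^2(1+\sigma^2)}\Big),\qquad\sum_k\omega_k=1 .
\end{equation}
We first record how far the deterministic iteration goes.

\begin{prop}[Deterministic regime]\label{prop:det}
Let $b=0$ and $\hat x\in E_k$, and assume \eqref{eq:H} with $\delta<1$. For $x_0\in\cA$ and a $\tau$-accurate denoiser of $p$, the iterates \eqref{eq:det} satisfy
\[
\|x_{n+1}-\hat x\|\le2\delta^2\|x_n-\hat x\|+\big(\sqrt{2\log(1/\pi_k)}+\tau\big)\sigma_n+\|\hat x\|\sigma_n^2\qquad\text{for all }n\ge0 .
\]
Hence $x_n\to\hat x$ if $\delta<1/\sqrt2$ and $\sigma_n\to0$. If in addition $\tau=0$ and $\hat x$ lies in no other $E_l$, then $\|x_{n+1}-\hat x\|\le\delta^2\|x_n-\hat x\|+O(\sigma_n^2)$.
\end{prop}

\paragraph{Rescaling the denoiser.}
Let $\nu:=\sum_k\pi_k\,\mathrm{Leb}_{E_k}$, where $\mathrm{Leb}_{E_k}$ is Lebesgue measure on $E_k$. The denoiser $D^\nu_\sigma(x)$ of $\nu$ is the average of the $P_{E_k}^\perp(x)$ with weights proportional to $\pi_ke^{-\dist(x,E_k)^2/2\sigma^2}$. By \eqref{eq:gmm},
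\begin{equation}\label{eq:rescale}
D^\nu_\sigma(x)=\sqrt2\,\sigma\,D_1(\sqrt2\,x/\sigma).
\end{equation}
One call to a $\tau$-accurate denoiser of $p$ thus gives one call to a $\sqrt2\tau$-accurate denoiser of $\nu$. For LR-GMMs, we run the restarted algorithm with this rescaled denoiser.

\paragraph{Challenge.}
For $\delta>1/\sqrt2$, contraction is no longer available. The true subspace can be screened by the others, so that its weight in \eqref{eq:gmm} is negligible at most query points. It must then be found by random exploration. The difficulty is to control this exploration for every arrangement of the subspaces, without paying for each of them.

\begin{thm}[Global convergence for every $\delta<1$]\label{th:gmm}
Let $\hat x\in E_k$ with $\pi_k\ge1/M$. Assume \eqref{eq:H} with $\delta<1$; it suffices that $\delta_\Sigma(\mu A^TA)\le\delta$ for some $\mu$. Set
\[
L:=\Big\lceil1000+\frac2{1-\delta^2}+r+\log M\Big\rceil,
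\]
and let the denoiser of $p$ be $\frac12L^{-2}$-accurate. With probability at least $1-\eta$, the restarted algorithm satisfies
\[
\|z_J-\hat x\|\le2^{-J}R_0+3L^3\|A^+b\|\qquad\text{for all }J\ge1 .
\]
Computing $z_J$ takes at most
\[
90\,L^{28}\,(ML^{8r})^{\rho_\delta}\,J\log(2J/\eta)
\]
denoiser calls. For equal weights one may take $M=K$. If $b=0$ and $y\neq0$, one may take $z_0=A^+y$ and $R_0=\|A^+y\|/\sqrt{1-\delta^2}$.
\end{thm}

Unlike in \cite{LT}, the signal may lie in several subspaces, and no constant depends on its distance to the other subspaces.

\paragraph{Proof sketch.}
We explain the exponent in a continuous-time idealization; the full discrete proof is in the Appendix. Let $\delta>1/\sqrt2$, and let $\hat x=0$ be an atom of mass $1/K$ of a probability measure $\nu$. In the variables $\lambda=\sigma^{-2}$ and $\theta=\lambda x$, the iteration becomes $d\theta=v\,d\lambda+\gamma Q\,dB$, where $v=QD_\sigma(x)$ and $B$ is a Brownian motion. Let $Z=\int e^{\ip\theta u-\lambda\|u\|^2/2}d\nu(u)$ and let $q$ be the posterior. It\^o's formula gives
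\[
d\log Z=\gamma\ip v{dB}+\Big(1-\frac{\gamma^2}2\Big)\|v\|^2d\lambda+\frac12\,\E_q\big[\gamma^2\|Qu\|^2-\|u\|^2\big]d\lambda .
\]
For $\gamma=1/\delta$, the last term is nonpositive by \eqref{eq:H}. So $\log Z$ lies below a Brownian motion with drift $\delta^2-\frac12$, run on the clock $\gamma^2\int\|v\|^2d\lambda$. Such a motion falls below $-\log K$ with probability $K^{-(2\delta^2-1)}$. But $Z\ge1/K$ at all times, so on that event the clock must stay bounded. This forces the average of the errors $v$ to tend to zero.

\paragraph{Optimality.}
The next result shows that the exponent belongs to the problem and not to our algorithm. The algorithms it covers may be randomized, may choose each query $(x,\sigma)$ adaptively, and have unlimited computation. They know $A$, $y$, $K$, $r$, $\delta$ and $\tau$.

\begin{thm}[Lower bound]\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\delta\in(1/\sqrt2,1)$, $r\ge1$, $K\ge K_0(\delta)$ and $K^{-1}\log^{10}K\le\tau\le1$. In dimension $d=r+2\lceil\log^4K\rceil$ there are a matrix $A$ with orthonormal rows and a vector $y$ such that the following holds. For every algorithm that makes at most
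\[
c\,\Big(\frac{\tau K}{\log^9K}\Big)^{2\delta^2-1}
\]
denoiser calls, there exist
\begin{itemize}
\item an LR-GMM with $K$ equally weighted components of rank $r$ and $\delta_\Sigma(A^TA)\le\delta$,
\item a signal $\hat x\in\Sigma$ with $A\hat x=y$ and $1\le\|\hat x\|\le2$, and
\item a $\tau$-accurate denoiser of this LR-GMM,
\end{itemize}
for which the output is within $1/(2\log K)$ of $\hat x$ with probability at most $1/2$.
\end{thm}

\begin{cor}[Exact exponent]\label{cor:exact}
Fix $r\ge1$ and $\delta\in(0,1)$. Consider noiseless problems with $K$ equally weighted components of rank $r$, with $\delta_\Sigma(A^+A)\le\delta$, and with a $(\log K)^{-3}$-accurate denoiser. Let $T(K)$ be the least number of calls with which some algorithm attains error $\|\hat x\|/(4\log K)$, with probability $2/3$, on every such problem. There is $C=C(r,\delta)$ such that, for all large $K$,
\[
K^{\rho_\delta}(\log K)^{-C}\le1+T(K)\le K^{\rho_\delta}(\log K)^{C}.
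\]
\end{cor}

\begin{remark}[Number of measurements]
For fixed $\hat x$, condition \eqref{eq:H} holds with some $\delta<1$ whenever $A$ is injective on each $E_l+\R\hat x$. Theorem~\ref{th:gmm} therefore applies to almost every matrix with $m\ge r+1$ rows. For Gaussian $A$, the ratio $\|Q\hat x\|^2/\|\hat x\|^2$ concentrates around $1-m/d$. Hence $\delta\beta<1$ with a fixed $\beta>1$ requires $m$ proportional to $d$. For the same reason, our exponent is close to $1$ when $m\ll d$. Methods that exploit the randomness of $A$ can then be much faster \cite{ORS,LXC}.
\end{remark}

\begin{remark}[Growing rank and random sparse vectors]
Take the smallest $L$ allowed by \eqref{eq:L}. Then $M^{2/L}\le e^{2r}$, and the count in Theorem~\ref{th:general} is at most $M^{\rho_\delta}L^{20r}J\log(2J/\eta)$. For equal weights and fixed $\delta$, the prefactor is $K^{\rho_\delta+o(1)}$ whenever $r=o(\log K)$. This includes the $s$-sparse model of \cite{LT}, where $r=s$ and $K=\binom ds$, as soon as $d/s\to\infty$.
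\end{remark}

\section{Discussion}

For LR-GMMs, injectivity on the model set is enough for recovery with a denoiser, and the restricted isometry constant determines the worst-case cost. Below $1/\sqrt2$ a deterministic iteration suffices. Above it, every algorithm needs polynomially many calls in $K$, and the implicit prior algorithm with noise amplified by about $1/\delta$ attains the best exponent.

These results have limits. Optimality is in the worst case over model sets. For a given set with $\delta\beta<1$, the deterministic iteration of \cite{LT} can be much faster. Our polynomial factors are far too large for practical use, and we make no empirical claim. For $\delta>1/\sqrt2$ the bound is exponential in $r$, and we do not know the right dependence when $r$ is of order $\log K$ or larger. Finally, the lower bound has the full exponent for every accuracy $\tau=K^{-o(1)}$, but it does not cover a denoiser evaluated with infinite precision.

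\begin{thebibliography}{99}\small
\bibitem{AA} S.~Asmussen and H.~Albrecher. \emph{Ruin Probabilities}. World Scientific, 2nd edition, 2010.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36(4), 1989.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{Gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
\bibitem{HLN} R.~Hesse, D.~R. Luke, and P.~Neumann. Alternating projections and Douglas--Rachford for sparse affine feasibility. \emph{IEEE Trans. Signal Process.}, 62(18), 2014.
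\bibitem{Hurault} S.~Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.
\bibitem{JKDP} A.~Jalal, S.~Karmalkar, A.~G. Dimakis, and E.~Price. Instance-optimal compressed sensing via posterior sampling. arXiv:2106.11438, 2021.
\bibitem{JTA} A.~Joundi, Y.~Traonmilin, and J.-F. Aujol. From sparse recovery to plug-and-play priors, understanding trade-offs for stable recovery with generalized projected gradient descent. arXiv:2512.07397, 2025.
\bibitem{KS} Z.~Kadkhodaie and E.~P. Simoncelli. Stochastic solutions for linear inverse problems using the prior implicit in a denoiser. \emph{NeurIPS}, 2021.
\bibitem{Karras} T.~Karras, M.~Aittala, T.~Aila, and S.~Laine. Elucidating the design space of diffusion-based generative models. \emph{NeurIPS}, 2022.
\bibitem{LXC} I.~Lee, X.~Xu, and Y.~Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.
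\bibitem{LT} O.~Leong and Y.~Traonmilin. A recovery theory for diffusion priors: deterministic analysis of the implicit prior algorithm. arXiv:2509.20511, 2025.
\bibitem{Montanari} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
\bibitem{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Inform. Theory}, 64(6), 2018.
\bibitem{Schoning} U.~Sch\"oning. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. \emph{FOCS}, 1999.
\bibitem{TA} Y.~Traonmilin and J.-F. Aujol. A note on the convergence of RED algorithms under minimal hypotheses and open questions. arXiv:2603.01957, 2026.
\bibitem{TAG} Y.~Traonmilin, J.-F. Aujol, and A.~Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607, 2024.
\bibitem{Wang} P.~Wang, H.~Zhang, Z.~Zhang, S.~Chen, Y.~Ma, and Q.~Qu. Diffusion models learn low-dimensional distributions via subspace clustering. arXiv:2409.02426, 2024.
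\bibitem{DDNM} Y.~Wang, J.~Yu, and J.~Zhang. Zero-shot image restoration using denoising diffusion null-space model. \emph{ICLR}, 2023.
\bibitem{XGP} Z.~Xun, S.~Gupta, and E.~Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324, 2025.
\bibitem{XP} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section \ref{sec:general}}

The hypotheses and the algorithm are invariant under translations, under dilations, and under multiplication of $\nu$ by a constant. In the proofs of Theorem~\ref{th:run} and Lemma~\ref{lem:select} we may therefore assume
\[
\hat x=0,\qquad R=1,\qquad\nu(B_0)=1,\quad\text{where }B_0:=B(0,L^{-4}).
\]
Then $\|\bar b\|\le L^{-3}$, and every $x\in\cC$ satisfies $x=\bar b+Qx$ and $\|x\|\le2$. Also $\bar b\in\cC$, because $\|x_0-\bar b\|=\|Qx_0\|\le1$.

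By \eqref{eq:L} and \eqref{eq:param},
\[
\frac2L\le\rho\le1,\qquad1\le\gamma^2\le2,\qquad\rho\gamma^2=2-\gamma^2,\qquad N\Delta=rL^4,\qquad r\le\lambda_n\le2rL^4 .
\]
Since $2\delta^2\le1+\rho-2/L$, we have $\gamma^2\delta^2\le1-1/L$. So \eqref{eq:H} gives
\begin{equation}\label{eq:slack}
\|u\|^2\ge\gamma^2\|Qu\|^2+\|u\|^2/L\qquad\text{for all }u\in\Sigma .
\end{equation}
Set $H:=\log M+5r\log L$, and note that $H\le2rL$.

\begin{lem}\label{lem:mass}
We have $\int e^{-r\|u\|^2/(8L)}\,d\nu(u)\le e^H$.
\end{lem}

\begin{proof}
Regularity gives $\nu(B(0,s))\le M(1+(L^4s)^r)$ for all $s>0$. Using $\Gamma(1+r/2)\le r^{r/2}$, we bound the integral by
\[
\int_0^\infty e^{-t}\,\nu\big(B(0,\sqrt{8Lt/r})\big)\,dt\le M\big(1+(8L^9/r)^{r/2}\,\Gamma(1+r/2)\big)\le M\big(1+(8L^9)^{r/2}\big)\le ML^{5r}.\qedhere
\]
\end{proof}

\subsection{Analysis of one run}

Define $v_n:=Qa_n$, $\theta_n:=\lambda_nx_n$, and
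\[
Z_n:=\int e^{\ip{\theta_n}u-\lambda_n\|u\|^2/2}\,d\nu(u),\qquad dq_n(u):=Z_n^{-1}e^{\ip{\theta_n}u-\lambda_n\|u\|^2/2}\,d\nu(u).
\]
These are functions of $g_0,\dots,g_{n-1}$, and the mean of $q_n$ is $D_{\sigma_n}(x_n)$. Since $h_n=\Delta/\lambda_{n+1}$, the iteration \eqref{eq:iter} reads $\theta_{n+1}=\theta_n+\Delta a_n+\gamma\sqrt\Delta\,Qg_n$.

\paragraph{Change of measure.}
Put $\tilde g_n:=g_n+\rho\gamma\sqrt\Delta\,v_n$ and $\zeta_n:=\gamma\sqrt\Delta\,Q\tilde g_n$. Define
\[
Y_n:=\ip{\zeta_n}{v_n}-\frac{\rho\gamma^2\Delta}2\|v_n\|^2,\qquad Y:=\sum_{n<N}Y_n,\qquad V:=\gamma^2\Delta\sum_{n<N}\|v_n\|^2 .
\]
We have
\[
-\rho Y_n=-\ip{g_n}{\rho\gamma\sqrt\Delta\,v_n}-\tfrac12\|\rho\gamma\sqrt\Delta\,v_n\|^2,
\]
which is the log-likelihood ratio of $\mathcal N(-\rho\gamma\sqrt\Delta\,v_n,I)$ to $\mathcal N(0,I)$ at $g_n$. Hence $d\tilde\PP:=e^{-\rho Y}d\PP$ is a probability measure. Under $\tilde\PP$, given $g_0,\dots,g_{n-1}$, the vector $\zeta_n$ has law $\mathcal N(0,\gamma^2\Delta Q)$. As $1-\rho\gamma^2=\gamma^2-1$,
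\begin{equation}\label{eq:theta}
\theta_{n+1}-\theta_n=\Delta\big(\bar b+(\gamma^2-1)v_n\big)+\zeta_n .
\end{equation}
By orthogonality, $\|\bar b+(\gamma^2-1)v_n\|\le\|a_n\|\le2$. With $W_n:=\sum_{i<n}\zeta_i$ and $\|\theta_0\|\le r$, we get
\begin{equation}\label{eq:drift}
\|\theta_n-W_n\|\le2\lambda_n .
\end{equation}

The next lemma is the discrete counterpart of the It\^o computation in the proof sketch.

\begin{lem}\label{lem:step}
For $n<N$ there is a positive function $S_n$ of $g_0,\dots,g_n$ such that
\[
\frac{Z_{n+1}}{Z_n}\le e^{\Delta L\|\bar b\|^2/2}\,e^{Y_n}S_n,\qquad
\tilde\E[S_n\mid g_0,\dots,g_{n-1}]=\bar S_n:=\int e^{-\Delta\ip{v_n}{u-v_n}}\,dq_n(u).
\]
\end{lem}

\begin{proof}
We have $Z_{n+1}/Z_n=\int\exp(\ip{\theta_{n+1}-\theta_n}u-\Delta\|u\|^2/2)\,dq_n(u)$. Use \eqref{eq:slack}, \eqref{eq:theta} and the inequality $\ip{\bar b}u-\|u\|^2/(2L)\le L\|\bar b\|^2/2$. For $u\in\Sigma$, the exponent is then at most
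\[
\frac{\Delta L\|\bar b\|^2}2+\Delta(\gamma^2-1)\ip{v_n}{Qu}+\ip{\zeta_n}{Qu}-\frac{\gamma^2\Delta}2\|Qu\|^2 .
\]
Write $Qu=v_n+w$, with $w=w(u)\in\ker A$. The last three terms equal
\[
\Big[\ip{\zeta_n}{v_n}+\Delta\Big(\frac{\gamma^2}2-1\Big)\|v_n\|^2\Big]+\Big[\ip{\zeta_n}w-\frac{\gamma^2\Delta}2\|w\|^2-\Delta\ip{v_n}w\Big].
\]
The first bracket is $Y_n$, because $\gamma^2/2-1=-\rho\gamma^2/2$. Let $S_n$ be the $q_n$-integral of the exponential of the second bracket. Under $\tilde\PP$, the variable $\exp(\ip{\zeta_n}w-\gamma^2\Delta\|w\|^2/2)$ has conditional mean $1$. Since $\ip{v_n}w=\ip{v_n}{u-v_n}$, Tonelli's theorem gives the formula for $\bar S_n$.
\end{proof}

The factors $\bar S_n$ carry the discretization error and the denoiser error. We bound them, together with $Z_n$, on an event of constant probability.

\begin{lem}\label{lem:apriori}
There is an event $\cE_1$ with $\tilde\PP(\cE_1)\ge3/4$ on which $Z_N\ge e^{-6r}$ and $\sum_{n<N}\log\bar S_n\le5r$.
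\end{lem}

\begin{proof}
\textbf{Step 1: The event.}
Let $\bar u:=\int_{B_0}u\,d\nu(u)$, so that $\|\bar u\|\le L^{-4}$. Under $\tilde\PP$, the sequence $\ip{W_n}{\bar u}$ is a centered random walk with final variance at most $2rL^{-4}$. Moreover,
\[
G_n:=\int\exp\Big(\ip{W_n}u-\frac{\gamma^2n\Delta}2\|Qu\|^2-\frac r{8L}\|u\|^2\Big)d\nu(u)
\]
is a nonnegative $\tilde\PP$-martingale, and $G_0\le e^H$ by Lemma~\ref{lem:mass}. By the maximal inequalities of Kolmogorov and Doob, each of the events
\[
\max_{n\le N}|\ip{W_n}{\bar u}|\le r,\qquad\max_{n\le N}G_n\le8e^H
\]
has $\tilde\PP$-probability at least $7/8$. Let $\cE_1$ be their intersection. We work on $\cE_1$ from now on.

\textbf{Step 2: Lower bound on $Z_n$.}
Restrict the integral defining $Z_n$ to $B_0$. Jensen's inequality and \eqref{eq:drift} give, for all $n\le N$,
\[
\log Z_n\ge\ip{\theta_n}{\bar u}-\tfrac12\lambda_nL^{-8}\ge-2\lambda_nL^{-4}-r-r\ge-6r .
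\]

\textbf{Step 3: Tails of the posterior.}
Let $u\in\Sigma$. By \eqref{eq:slack}, \eqref{eq:drift}, $\lambda_n\ge\max\{r,n\Delta\}$ and $2\|u\|\le4L+\|u\|^2/(4L)$,
\[
\ip{\theta_n}u-\frac{\lambda_n}2\|u\|^2+\frac{\lambda_n}{8L}\|u\|^2\le4L\lambda_n+\ip{W_n}u-\frac{\gamma^2n\Delta}2\|Qu\|^2-\frac r{8L}\|u\|^2 .
\]
Consequently,
\[
\int e^{\lambda_n\|u\|^2/(8L)}dq_n\le e^{4L\lambda_n}\frac{G_n}{Z_n}\le8e^{4L\lambda_n+H+6r}\le e^{8L\lambda_n}.
\]
Jensen's inequality for the power $1/(8L\lambda_n)\le1$ yields $\int e^{\|u\|^2/(64L^2)}dq_n\le e$.

\textbf{Step 4: Bound on $\bar S_n$.}
Put $X:=-\Delta\ip{v_n}u$ and $t:=\|u\|/(8L)$. Then $|X|\le16\Delta Lt\le t$. Since $t^2e^t\le2e^{t^2}$,
\[
e^X\le1+X+\tfrac12X^2e^{|X|}\le1+X+256\Delta^2L^2e^{t^2}.
\]
Integrate against $q_n$ and use Step 3, together with $\log(1+s)\le s$ and $256e<700$. This gives
\[
\log\bar S_n\le-\Delta\ip{v_n}{D_{\sigma_n}(x_n)-v_n}+700\Delta^2L^2 .
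\]
The point $a_n$ is the projection of $\tilde D_{\sigma_n}(x_n)$ onto the convex set $\cC$, which contains $\bar b$. Hence $\ip{a_n-\bar b}{\tilde D_{\sigma_n}(x_n)-a_n}\ge0$. As $a_n-\bar b=v_n$ is orthogonal to $\bar b$, this says that $\ip{v_n}{\tilde D_{\sigma_n}(x_n)-v_n}\ge0$. The accuracy of $\tilde D$ and $\|v_n\|\le2$ now give
\[
\log\bar S_n\le2L^{-2}\Delta\lambda_n^{-1/2}+700\Delta^2L^2 .
\]
Finally, $\lambda_n\ge(n+1)\Delta$ implies $\sum_{n<N}\Delta\lambda_n^{-1/2}\le2\sqrt{N\Delta}=2\sqrt rL^2$. Thus $\sum_{n<N}\log\bar S_n\le4\sqrt r+700r/L\le5r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:run}]
Under $\tilde\PP$, the variables
\[
\prod_{n<N}\frac{S_n}{\bar S_n}\qquad\text{and}\qquad
\exp\Big(\frac\rho2\sum_{n<N}\ip{\zeta_n}{v_n}-\frac{\rho^2}8V\Big)=\exp\Big(\frac\rho2Y+\frac{\rho^2}8V\Big)
\]
are products of positive factors with conditional mean $1$. By Markov's inequality, each exceeds $8$ with $\tilde\PP$-probability at most $1/8$. Let $\cE$ be the part of $\cE_1$ on which both are at most $8$. Then $\tilde\PP(\cE)\ge1/2$.

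Since $\ip{x_0}u\le1+\|u\|^2/4$, Lemma~\ref{lem:mass} gives $Z_0\le e^{H+r}$. Also $N\Delta L\|\bar b\|^2/2\le r$. On $\cE$, Lemmas~\ref{lem:step} and~\ref{lem:apriori} therefore give
\[
-6r\le\log Z_N\le(H+r)+r+Y+5r+\log8,
\]
so that $Y\ge-H-16r$. This inequality has two consequences.

First, the event $\cE$ is not too rare under the original measure. As $16\le3\log L$,
\[
\PP(\cE)=\tilde\E\big[e^{\rho Y}\mathbf 1_{\cE}\big]\ge\tfrac12e^{-\rho(H+16r)}\ge\tfrac12(ML^{8r})^{-\rho}.
\]
Second, on $\cE$ we have $\frac\rho2Y+\frac{\rho^2}8V\le\log8$. Using $\rho\ge2/L$ and $H\le2rL$,
\[
V\le\frac{8\log8}{\rho^2}+\frac4\rho(H+16r)\le2L^2\log8+2L(2rL+16r)\le9rL^2 .
\]
By convexity and $\gamma\ge1$, on $\cE$ we obtain
\[
\|\bar a\|^2\le\|\bar b\|^2+\frac1N\sum_{n<N}\|v_n\|^2\le L^{-6}+\frac V{N\Delta}\le\frac{16}{L^2}.\qedhere
\]
\end{proof}

\subsection{Selection and restarts}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
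Let $\lambda:=\sigma_*^{-2}=rL^4$ and $\phi(x):=-\frac2\lambda\log\int e^{-\lambda\|x-u\|^2/2}d\nu(u)$.

\textbf{Step 1: The function $\phi$ controls the error.}
For $x\in\cC$ and $u\in\Sigma$, condition \eqref{eq:H} gives $\ip xu=\ip{Qx}{Qu}+\ip{\bar b}u\le(\delta\|x\|+L^{-3})\|u\|$. Minimize over $\|u\|$, and use $\delta\le1-1/L$ and $\|x\|\le2$. We get
\begin{equation}\label{eq:sep}
\|x-u\|^2-\frac{\|u\|^2}L\ge\|x\|^2-\frac{(\delta\|x\|+L^{-3})^2}{1-1/L}\ge\frac{\|x\|^2}L-5L^{-3}.
\end{equation}
It follows that
\begin{equation}\label{eq:phi}
\frac{\|x\|^2}L-9L^{-3}\le\phi(x)\le(\|x\|+L^{-4})^2\qquad\text{for all }x\in\cC .
\end{equation}
The lower bound uses \eqref{eq:sep}, Lemma~\ref{lem:mass} and $2H/\lambda\le4L^{-3}$. The upper bound comes from restricting the integral to $B_0$.

\textbf{Step 2: The function $\Phi$ approximates $\phi$.}
Let $q$ be the posterior at $x\in\cC$ and level $\sigma_*$. By \eqref{eq:sep}, \eqref{eq:phi} and Lemma~\ref{lem:mass},
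\[
\int e^{\lambda\|u\|^2/(4L)}dq\le\exp\Big(\frac\lambda2\big(\phi(x)+5L^{-3}\big)+H\Big)\le e^{4\lambda}.
\]
Jensen's inequality gives $\|D_{\sigma_*}(x)\|\le4\sqrt L$ on $\cC$.

For $z\in\cC$, let $f(t):=\ip{D_{\sigma_*}(x_0+t(z-x_0))-x_0}{z-x_0}$. Since $\nabla\phi(x)=2(x-D_{\sigma_*}(x))$,
\[
\phi(z)-\phi(x_0)=\|z-x_0\|^2-2\int_0^1f(t)\,dt .
\]
The Jacobian of $D_{\sigma_*}$ is $\lambda$ times a covariance matrix, so $f$ is nondecreasing. Its left Riemann sum with $N$ points is thus within $(f(1)-f(0))/N\le8\sqrt L/N$ of its integral. Adding the denoiser error, we find
\[
|\Phi(z)-\phi(z)+\phi(x_0)|\le16\sqrt L/N+2L^{-2}\sigma_*\le L^{-3}.
\]

\textbf{Step 3: Conclusion.}
For $z,z'$ as in the statement, Step 2 gives $\phi(z)\le\phi(z')+2L^{-3}$. By \eqref{eq:phi},
\[
\|z\|^2\le L\big((4/L+L^{-4})^2+11L^{-3}\big)\le17/L\le1/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
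We return to the original coordinates. Let $j_*\in\{0,1,\dots,\infty\}$ be the first $j$ with $R_j<L^3\|\bar b\|$. Let $j<j_*$, condition on the earlier stages, and suppose that $\|z_j-\hat x\|\le R_j$. By Theorem~\ref{th:run}, the probability that no run of stage $j$ ends within $4R_j/L$ of $\hat x$ is at most
\[
\exp\big(-\tfrac12T_j(ML^{8r})^{-\rho}\big)\le\frac\eta{(j+1)(j+2)}.
\]
If some run does, Lemma~\ref{lem:select} gives $\|z_{j+1}-\hat x\|\le R_{j+1}$. These failure probabilities sum to at most $\eta$. So, with probability at least $1-\eta$, we have $\|z_j-\hat x\|\le R_j$ for all finite $j\le j_*$.

The bound $\|z_{j+1}-z_j\|\le R_j$ always holds. For $J>j_*$ it gives $\|z_J-\hat x\|\le3R_{j_*}<3L^3\|\bar b\|$. This proves \eqref{eq:conv}. Stage $j$ makes $2NT_j$ calls, and $T_j\le6(ML^{8r})^\rho\log(2J/\eta)$ for $j<J$, which gives the stated count.
\end{proof}

\section{Proofs for Section \ref{sec:gmm}}

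\subsection{Convergence for the LR-GMM}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Write $x=x_n$, $\sigma=\sigma_n$, $t=\sigma^2(1+\sigma^2)$, $d_l=\dist(x,E_l)$ and $w_l=P^\perp_{E_l}(x)-\hat x$. By Jensen's inequality and \eqref{eq:gmm},
\[
\exp\Big(\sum_l\frac{\omega_ld_l^2}{2t}\Big)\le\sum_l\omega_le^{d_l^2/2t}=\Big(\sum_l\pi_le^{-d_l^2/2t}\Big)^{-1}\le\frac{e^{\|x-\hat x\|^2/2t}}{\pi_k}.
\]
Since $x-\hat x\in\ker A$, condition \eqref{eq:H} gives
\[
d_l^2=\|x-\hat x-w_l\|^2\ge\|x-\hat x\|^2-2\delta\|x-\hat x\|\,\|w_l\|+\|w_l\|^2 .
\]
So $s:=\sum_l\omega_l\|w_l\|$ satisfies $s^2\le2\delta\|x-\hat x\|s+2t\log(1/\pi_k)$. Hence $s\le2\delta\|x-\hat x\|+\sqrt{2t\log(1/\pi_k)}$. Now
\begin{equation}\label{eq:detstep}
x_{n+1}-\hat x=\frac{\sum_l\omega_lQw_l-\sigma^2Q\hat x}{1+\sigma^2}+Q\big(\tilde D_\sigma(x)-D_\sigma(x)\big).
\end{equation}
The first claim follows from $\|Qw_l\|\le\delta\|w_l\|$ and $\sqrt t\le\sigma(1+\sigma^2)$. It implies convergence when $2\delta^2<1$ and $\sigma_n\to0$.

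Under the additional hypotheses, $d_l^2-d_k^2$ is eventually bounded below by a positive constant for each $l\ne k$. Hence $1-\omega_k=O(\sigma_n^2)$. By \eqref{eq:H}, the operator $QP^\perp_{E_k}$ has norm at most $\delta$. Therefore $Qw_k=QP_{E_k}^\perp Q(x-\hat x)$ has norm at most $\delta^2\|x-\hat x\|$. Inserting this in \eqref{eq:detstep} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gmm}]
Let $\kappa_r$ be the volume of the unit ball of $\R^r$. The measure $\nu=\sum_l\pi_l\mathrm{Leb}_{E_l}$ satisfies $\pi_k\kappa_rs^r\le\nu(B(\hat x,s))\le\kappa_rs^r$. It is thus $(M,r)$-regular at $\hat x$. By \eqref{eq:rescale}, the rescaled denoiser is $L^{-2}$-accurate for $\nu$, so Theorem~\ref{th:general} applies. As $r\le L$ and $\log M\le L$,
\[
12\,rL^{11}(ML^{8r})^{2/L}\le12e^2L^{28}\le90L^{28},
\]
which gives the count. Finally let $b=0$. Condition \eqref{eq:H} with $u=0$ gives $\|A^+y\|^2\ge(1-\delta^2)\|\hat x\|^2$. Hence $\|A^+y-\hat x\|=\|Q\hat x\|\le\|A^+y\|/\sqrt{1-\delta^2}$.
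\end{proof}

\subsection{The lower bound}

We use two standard facts.

\emph{Spherical tails.} Let $\xi$ be uniform on the unit sphere of $\R^{m_0}$, let $z$ be a unit vector, and put $\Psi(t):=\PP(\sqrt{m_0}\ip\xi z\ge t)$. Then $\Psi(t)\le e^{-t^2/2}$ for $t\ge0$ \cite[Lemma 2.2]{Ball}. Conversely, there is an absolute $c_0>0$ such that, for large $m_0$,
\begin{equation}\label{eq:tail}
\Psi(t)\ge c_0t^{-1}e^{-t^2/2}\qquad\text{for }1\le t\le m_0^{1/4}.
\end{equation}
Indeed, the density of $\sqrt{m_0}\ip\xi z$ is $(1-x^2/m_0)^{(m_0-3)/2}$ times a constant that tends to $(2\pi)^{-1/2}$. For $x^2\le m_0/2$, the first factor is at least $\exp(-x^2/2-x^4/(2m_0))$. Integrating over $[t,t+1/t]$ gives \eqref{eq:tail}.

\emph{The $\epsilon$-net theorem} \cite{BEHW}. There is an absolute $C_0$ such that the following holds for every distribution on $\R^D$ and all $\epsilon_0,\eta_0\in(0,1)$. With probability at least $1-\eta_0$, an i.i.d.\ sample of size at least $C_0\epsilon_0^{-1}\big(D\log(2/\epsilon_0)+\log(1/\eta_0)\big)$ meets every closed half-space of probability at least $\epsilon_0$.

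\begin{proof}[Proof of Theorem~\ref{th:lower}]
We hide one line among $K-1$ fixed decoy lines. Steps 1--5 treat $r=1$. Throughout, $K$ is large in terms of $\delta$. Set
\[
\ell:=\log K,\qquad\varepsilon:=1/\ell,\qquad m_0:=\lceil\ell^4\rceil,\qquad\alpha:=\rho_\delta-8\varepsilon\in(0,1),\qquad n:=\lceil4\ell^2/\tau\rceil,
\]
and define $t>0$ by $e^{-t^2/2}=n\ell^7/K$. Since $n\le5\ell^2/\tau\le5K/\ell^8$, we have $1\le t\le\sqrt{2\ell}$.

\textbf{Step 1: Construction.}
Write points of $\R^d$ as $z=(z_0,z_1,z_2)\in\R\times\R^{m_0}\times\R^{m_0}$. Let $Az:=(z_0,z_1)$ and $y:=(1,0)$. For unit vectors $c_j,c'_j,\xi\in\R^{m_0}$, put
\[
u_j:=\big(1,\ \varepsilon\sqrt{1-\alpha}\,c'_j,\ \varepsilon\sqrt\alpha\,c_j\big)\quad(1\le j<K),\qquad
u_\xi:=\big(1,\ 0,\ \varepsilon\sqrt{1+\varepsilon}\,\xi\big).
\]
We claim that the $c_j,c_j'$ can be chosen so that:
\begin{itemize}
\item[(a)] $|\ip{c_i}{c_j}|\le\varepsilon$ and $|\ip{c'_i}{c'_j}|\le\varepsilon$ for all $i\ne j$;
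\item[(b)] for every $z\in\R^d$, at least $n$ indices $j$ satisfy $|\ip z{u_j}|\ge|z_0|+\varepsilon t\sqrt{\alpha/m_0}\,\|z_2\|$.
\end{itemize}
Draw them independently and uniformly. Property (a) fails with probability at most $2K^2e^{-\ell^2/2}=o(1)$.

For (b), we may assume $z_0\ge0$ and $(z_1,z_2)\ne0$. It suffices that $n$ of the pairs $(c'_j,c_j)$ lie in the half-space
\[
\big\{(c',c):\ \sqrt{1-\alpha}\,\ip{z_1}{c'}+\sqrt\alpha\,\ip{z_2}c\ge t\sqrt{\alpha/m_0}\,\|z_2\|\big\}.
\]
By independence and \eqref{eq:tail}, this half-space has probability at least $\Psi(t)/2\ge\epsilon_0:=n\ell^6/K$. Split the pairs into $n$ groups, each of size at least $K/(2n)=\ell^6/(2\epsilon_0)$. With $D=2m_0$ and $\eta_0=K^{-2}$, the $\epsilon$-net theorem requires only $O(\ell^5)/\epsilon_0$ points. So, with probability at least $1-1/K$, every group meets every such half-space. This proves the claim, and we fix such vectors.

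Let $p^0$ be the equally weighted LR-GMM on the lines $\R u_j$. Let $p^\xi$ be the equally weighted LR-GMM on these lines and $\R u_\xi$. Denote their denoisers by $D^0$ and $D^\xi$. The signal for $p^\xi$ is $\hat x=u_\xi$, which satisfies $A\hat x=y$ and $1\le\|\hat x\|\le2$. Call $\xi$ \emph{admissible} if $|\ip\xi{c_j}|\le\varepsilon$ for all $j$. A uniform $\xi$ is admissible with probability at least $1-2Ke^{-\ell^2/2}=1-o(1)$.

\textbf{Step 2: Restricted isometry.}
Let $\xi$ be admissible. Every secant of the support of $p^\xi$ is a multiple of some $h=s_1u+s_2u_j$. Here $s_1^2+s_2^2=1$, and $u$ is $u_\xi$ or $u_i$ with $i\ne j$. By (a), admissibility and $\alpha(1+\varepsilon)\le1$,
\[
\|h\|^2\ge(s_1+s_2)^2+\varepsilon^2(1-\varepsilon),\qquad\|Qh\|^2\le\varepsilon^2(s_1^2+\alpha s_2^2+2\varepsilon).
\]
Moreover,
\[
s_1^2+\alpha s_2^2=\frac{1+\alpha}2+\frac{1-\alpha}2(s_1+s_2)(s_1-s_2)\le\delta^2-4\varepsilon+|s_1+s_2| .
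\]
Using $\varepsilon^2|s_1+s_2|\le\frac12(s_1+s_2)^2+\frac12\varepsilon^4$ and $\delta^2\ge\frac12$, we obtain
\[
\|Qh\|^2\le\tfrac12(s_1+s_2)^2+\varepsilon^2(\delta^2-\varepsilon)\le\delta^2\|h\|^2 .
\]
Since $Q=I-A^TA$, this shows that $\delta_\Sigma(A^TA)\le\delta$.

\textbf{Step 3: A fixed query rarely points towards the signal.}
Say that $z$ \emph{misses} $\xi$ if
\[
\sqrt{1+\varepsilon}\,|\ip{z_2}\xi|\le t\sqrt{\alpha/m_0}\,\|z_2\| .
\]
We have $\alpha/(1+\varepsilon)\ge\rho_\delta-9\varepsilon$ and $t^2/2\le\ell$. Thus, for fixed $z$ and uniform $\xi$,
\begin{equation}\label{eq:hit}
\PP(z\text{ does not miss }\xi)\le2\exp\Big(-\frac{t^2}2\cdot\frac\alpha{1+\varepsilon}\Big)\le2e^9\Big(\frac{n\ell^7}K\Big)^{\rho_\delta}\le10e^9\Big(\frac{\ell^9}{\tau K}\Big)^{\rho_\delta}.
\end{equation}

\textbf{Step 4: A query that misses can be answered without $\xi$.}
Suppose that $z$ misses $\xi$, and let $\sigma>0$. Write $P_j$ and $P_\xi$ for the projections onto the lines. By (b), at least $n$ indices satisfy $|\ip z{u_\xi}|\le|\ip z{u_j}|$. Since $\|u_j\|^2=1+\varepsilon^2$ and $\|u_\xi\|^2=1+\varepsilon^2+\varepsilon^3$, these indices satisfy
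\[
\|P_\xi z\|^2\le(1-\varepsilon^3/2)\,\|P_jz\|^2 .
\]
Put $G:=\max_j\|P_jz\|$ and $x:=\varepsilon^{3/2}G/(2\sigma\sqrt{1+\sigma^2})$. In \eqref{eq:gmm}, the weight of a line with projection $P$ is proportional to $\exp\big(\|Pz\|^2/(2\sigma^2(1+\sigma^2))\big)$. The weight of $\R u_\xi$ therefore satisfies $\omega_\xi\le\min\{1/n,e^{-x^2}\}$. We also have
\[
D^\xi_\sigma(z)=(1-\omega_\xi)D^0_\sigma(z)+\omega_\xi\frac{P_\xi z}{1+\sigma^2},
\]
and both $D^0_\sigma(z)$ and $P_\xi z/(1+\sigma^2)$ have norm at most $G/(1+\sigma^2)$. Hence
\[
\|D^\xi_\sigma(z)-D^0_\sigma(z)\|\le\frac{2G\omega_\xi}{1+\sigma^2}\le4\ell^{3/2}\sigma\,x\min\{1/n,e^{-x^2}\}\le4\ell^{3/2}\sigma\,\frac{\sqrt{\log n}}n\le\tau\sigma .
\]
The third inequality holds because $xe^{-x^2}$ decreases for $x\ge\sqrt{\log n}$. The last uses $n\le K$ and $n\ge4\ell^2/\tau$.

Define $\tilde D^\xi_\sigma(z):=D^0_\sigma(z)$ if $z$ misses $\xi$, and $\tilde D^\xi_\sigma(z):=D^\xi_\sigma(z)$ otherwise. We have shown that $\tilde D^\xi$ is a $\tau$-accurate denoiser of $p^\xi$.

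\textbf{Step 5: Adaptive algorithms.}
Take $c:=e^{-9}/40$, and draw $\xi$ uniformly and independently of the algorithm's random seed. Run the algorithm with the denoiser $D^0$, stopping it if it exceeds the allowed number of calls. The queries and the output of this execution are independent of $\xi$. By \eqref{eq:hit} and a union bound, all its queries miss $\xi$ with probability at least $3/4$. In that case, by induction on the queries, the execution with $\tilde D^\xi$ and the same seed is identical.

If a point is within $\varepsilon/2$ of $u_\xi$, then its last block is nonzero and makes an angle at most $\pi/6$ with $\xi$. For a point independent of $\xi$, this has probability at most $e^{-3m_0/8}$. So the algorithm with $\tilde D^\xi$ succeeds with probability at most $1/4+o(1)$, on average over $\xi$. Since $\xi$ is admissible with probability $1-o(1)$, some admissible $\xi$ has success probability at most $1/2$.

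\textbf{Step 6: General rank.}
Append $r-1$ coordinates, let $A$ measure all of them, and replace each line $E$ by $E\oplus\R^{r-1}$. Extend $\hat x$ and $y$ by zeros. The bound of Step 2 still holds. By \eqref{eq:gmm}, the denoiser is unchanged on the old coordinates and multiplies the new ones by $1/(1+\sigma^2)$. Steps 3--5 then apply without change.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For the upper bound, apply Theorem~\ref{th:gmm} with $M=K$ and $\eta=1/3$; if $y=0$, then $\hat x=0$ and no call is needed. We have $L=O(\log K)$, so $(\log K)^{-3}\le\frac12L^{-2}$ for large $K$. Since $R_0\le\|\hat x\|/\sqrt{1-\delta^2}$, a number $J=O(\log\log K)$ of stages suffices. The lower bound is trivial when $\rho_\delta=0$. Otherwise it follows from Theorem~\ref{th:lower} with $\tau=(\log K)^{-3}$, because $\|\hat x\|\le2$ in that theorem.
\end{proof}

\end{document}
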